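\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Six-cumulant bounds for tempered stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many cumulants control the distance between two tempered stable
distributions (TSD), in the six-parameter family with stability indices in
$[0,1)$ and no drift. Six suffice, and the first five never do. The smooth
Wasserstein distance of order six is bounded linearly by the first six cumulant
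differences, with explicit absolute constants. Next, suppose that one law has
unit variance and excess kurtosis at most $\gamma$, and that the six differences
are at most $\delta\le1$. We show that the largest possible total variation
distance is $\delta^{\min\{1,2/\gamma\}}$, up to constants depending only on
$\gamma$. For the smooth Wasserstein distance of order $r\le3$, the sharp exponent
is $\min\{1,r/3+2/\gamma\}$. Normal and variance-gamma approximations serve as
examples.
\end{abstract}
\maketitle

\section{Introduction}

\noindent
Error bounds in terms of cumulants are useful because cumulants are often
explicit when densities are not. Nourdin and Peccati \cite{NP} showed that the
third and fourth cumulants give the exact rate of normal approximation, in total
variation, on a fixed Wiener chaos. For a variance-gamma target on the second
chaos, Gaunt \cite{Ga} obtained bounds involving six cumulants. Azmoodeh,
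Eichelsbacher and Th\"ale \cite{AET} found the exact rate there, in a smooth
Wasserstein distance and with constants depending on the target. Comparisons of
infinitely divisible laws by Stein's method can be found in \cite{AH,BV}.

\vskip 2ex
\noindent
Tempered stable distributions (TSD), which go back to Koponen \cite{Ko}, are a
natural setting for such bounds. K\"uchler and Tappe \cite[Section 6]{KT} estimate
their six parameters from six cumulants, by solving the moment equations near the
true parameter. Barman, Upadhye and Vellaisamy \cite[Theorem 4.5]{BUV} proposed a
bound for the distance between two arbitrary TSD in terms of three cumulants. That
bound does not hold as stated (see Remark \ref{r:false}), but it suggests a
question. Do finitely many cumulants control the distance between two TSD
\emph{uniformly over the family}, and at what rate? A local argument cannot decide
this. The parameter space is not compact, and either side of a TSD can degenerate
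to a constant or to a normal law.

\vskip 2ex
\noindent
In this article, we answer the question for the family of \cite{BUV,KT}, which has
indices in $[0,1)$ and no drift. Let $\Delta$ be the largest absolute difference
between the first six cumulants of two TSD. We first derive an exact expansion of
the difference of the two laws, which stops after six terms. It bounds the smooth
Wasserstein distance of order six by an absolute multiple of $\Delta$ (Theorem
\ref{t:six}). No TSD is determined by its first five cumulants (Proposition
\ref{p:five}). We then turn to stronger distances. If one law has unit variance
and excess kurtosis at most $\gamma$, the best uniform bound in the distance of
order $r\in\{0,1,2,3\}$ is, for $\Delta\le1$, a constant depending on $\gamma$ times
\[
\Delta^{\min\{1,\;r/3+2/\gamma\}}
\]
(Theorem \ref{t:main}). Here $r=0$ is total variation, for which a uniform linear
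bound therefore holds if and only if $\gamma\le2$. For a fixed target, the
Kolmogorov and total variation distances are of exact order $\Delta$ as
$\Delta\to0$ (Corollary \ref{c:fixed}).

\vskip 2ex
\noindent
Several of our tools are classical. Counting sign changes to identify a measure
from its moments is standard, see \cite{KS}. For L\'evy densities that are mixtures
of exponentials see \cite{Bo}, and for the error formula of Pad\'e-type
approximation see \cite{Br}. Hackmann and Kuznetsov \cite{HK} applied Pad\'e
approximation to a single L\'evy exponent of this kind. We apply the error formula
to a difference of two exponents, with nodes at the points where the two mixing
densities cross. This choice is what makes the constants absolute.

\vskip 2ex
\noindent
Section \ref{s:pre} fixes the notation. Section \ref{s:id} contains the expansion
and the estimates needed for non-smooth test functions. The bounds, their
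sharpness and two examples are in Section \ref{s:bounds}.

\section{Preliminary results}\label{s:pre}

\subsection{Tempered stable distributions and their cumulants}
Let $m,\lambda>0$ and $\alpha\in[0,1)$. A random variable (rv) $U$ is
\emph{one-sided}, written $U\sim\mathrm{TS}(m,\alpha,\lambda)$, if its
characteristic function (cf) is $e^{\Psi_U}$, where
\[
\Psi_U(z)=\int_\R(e^{izu}-1)\nu_U(u)\,du,\qquad
\nu_U(u)=mu^{-1-\alpha}e^{-\lambda u}\mathbf 1_{(0,\infty)}(u).
\]
We write $X\sim\mathrm{TSD}(m_1,\alpha_1,\lambda_1,m_2,\alpha_2,\lambda_2)$, and
call $X$ a TSD, if $X=X_1-X_2$ with independent
$X_i\sim\mathrm{TS}(m_i,\alpha_i,\lambda_i)$. We call $X_1,X_2$ the \emph{parts} of
$X$. A one-sided rv is its own only part. The law, L\'evy density and exponent of
$X$ are denoted by $P_X$, $\nu_X$ and $\Psi_X$. The variance-gamma distribution is
$\mathrm{VGD}(m,\lambda_1,\lambda_2)=\mathrm{TSD}(m,0,\lambda_1,m,0,\lambda_2)$.

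The cumulants are (see \cite[Section 2]{KT})
\begin{equation}\label{e:cum}
\begin{gathered}
C_j(U)=m\Gamma(j-\alpha)\lambda^{\alpha-j},\qquad
\frac{C_{j+1}(U)}{C_j(U)}=\frac{j-\alpha}{\lambda},\\
C_j(X)=\int_\R u^j\nu_X(u)\,du=C_j(X_1)+(-1)^jC_j(X_2).
\end{gathered}
\end{equation}
The excess kurtosis is $\gamma(X)=C_4(X)/C_2(X)^2$. For one-sided $U$, put
\[
\kappa(U)=\frac6{\gamma(U)}=\frac{6\lambda^2C_2(U)}{(2-\alpha)(3-\alpha)}.
\]
This is the shape of the gamma law with the same kurtosis as $U$. By
log-concavity, $6\cdot3^{-\alpha}\le(2-\alpha)(3-\alpha)\le6$. Since
$\Gamma(2-\alpha)\le1$, we get
\begin{equation}\label{e:kappa}
\lambda^2C_2(U)\le\kappa(U)\le3^\alpha\lambda^2C_2(U)\le3^\alpha m\lambda^\alpha .
\end{equation}
When two rvs $X,Y$ are compared, the parameters of $Y$ carry a tilde, and
\[
\Delta_j=C_j(X)-C_j(Y),\qquad \Delta=\max_{1\le j\le6}|\Delta_j|.
\]

\subsection{Distances, gamma laws and sign changes}
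We use $\|\cdot\|$ for the supremum norm of a function and the total variation
norm of a signed measure. Let $\cH_r$ be the class of $r$ times differentiable
Borel functions with $\|h^{(k)}\|\le1$ for $0\le k\le r$. The smooth Wasserstein
distance of order $r$ is
\[
d_{\cH_r}(X,Y)=\sup_{h\in\cH_r}|\E h(X)-\E h(Y)|,\qquad r\ge0.
\]
By mollification, it is enough to use smooth $h$ with all derivatives bounded.
Note that $d_{\cH_r}\le d_{\cH_0}=\|P_X-P_Y\|=2d_{TV}\le2$. The Kolmogorov distance
is $d_K\le d_{TV}$, and $W_1$ is the distance defined by all $1$-Lipschitz
functions. The letter $K$ denotes a positive constant that may change from line to
line. It is absolute unless a dependence is stated.

Let $I_u$ be the point mass at $u$, and $I=I_0$. For $k\ge0$ and $c\in\R$, let
$G_{k,c}$ be the law with cf $(1-icz)^{-k}$. For $k,c>0$ it is a gamma law, with
L\'evy density $ku^{-1}e^{-u/c}$. It is then a convolution factor of every
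infinitely divisible law with a larger L\'evy density. We need two estimates:
\begin{align}
\|G_{k,c}*(I_u-I)\|&\le3(u/c)^k, &&0<k\le1,\ u,c>0,\label{e:g1}\\
\Big|\int h^{(j)}\,dG_{k,c}\Big|&\le K(|c|\sqrt k)^{-j}\|h\|,
&&k\ge6,\ j\le6,\ c\neq0.\label{e:g2}
\end{align}
In \eqref{e:g1} the density is decreasing, so the left side is $2G_{k,c}((0,u))$.
For \eqref{e:g2}, write $G_{k,c}=G_{k/6,c}^{*6}$ and integrate by parts once in each
of $j$ factors. Each factor has a unimodal density, whose maximum is at most
$K/(|c|\sqrt k)$ by Stirling's formula.

A function $f$ has \emph{at most $N$ sign changes} if $\R$ splits into at most $N+1$
intervals, on each of which $f\ge0$ or $f\le0$. Then $Qf$ has constant sign for
some monic polynomial $Q$ of degree at most $N$ with real roots. If $f$ vanishes
outside $[-b,b]$, we can take the roots in $[-b,b]$, and we can make the degree
exactly $N$ by adding roots at $b$.

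\section{A cumulant identity for tempered stable distributions}\label{s:id}

\subsection{A mixture representation}
For $U\sim\mathrm{TS}(m,\alpha,\lambda)$ and a TSD $X$, define
\[
w_U(s)=\frac{m(s^{-1}-\lambda)^\alpha}{\Gamma(1+\alpha)}\mathbf 1_{(0,1/\lambda)}(s),
\qquad w_X(s)=w_{X_1}(s)-w_{X_2}(-s).
\]
These functions are integrable and have compact support. The substitution $t=1/s$
gives $\nu_U(u)=\int_0^\infty s^{-2}e^{-u/s}w_U(s)\,ds$ for $u>0$. Hence, by Fubini's
theorem, for $X$ one-sided or a TSD,
\begin{equation}\label{e:mix}
\Psi_X(z)=iz\int_\R\frac{w_X(s)}{1-izs}\,ds,\qquad
C_j(X)=j!\int_\R s^{j-1}w_X(s)\,ds.
\end{equation}

\begin{lem}\label{l:sign}
Each of the functions $w_X-w_Y$ and $u\mapsto u(\nu_X(u)-\nu_Y(u))$ has at most two
sign changes if $X,Y$ are one-sided, and at most five if $X,Y$ are TSD.
\end{lem}

\begin{proof}
Let $X,Y$ be one-sided, with $\lambda\le\tilde\lambda$, say. In the variable $t=1/s$,
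the set $\{w_X<w_Y\}$ is the subset of $(\tilde\lambda,\infty)$ on which
\[
g(t)=a+\alpha\log(t-\lambda)-\tilde\alpha\log(t-\tilde\lambda)
\]
is negative, where $a$ is a constant. The derivative $g'$ has the sign of the affine
function $\alpha(t-\tilde\lambda)-\tilde\alpha(t-\lambda)$, which is non-positive at
$t=\tilde\lambda$. So $g$ is monotone, or decreases and then increases. Thus
$\{g<0\}$ is an interval, possibly empty, and $w_X-w_Y$ has at most two sign changes.

Next, $\log(\nu_X/\nu_Y)$ is a linear combination of $1$, $\log u$ and $u$. It is
therefore convex or concave on $(0,\infty)$, which again allows at most two sign
changes. For TSD we get at most three intervals on each half-line, and so at most
six in all.
\end{proof}

\subsection{A terminating expansion}
For $0\le t\le1$, let $P_t$ be the law with cf $\exp(t\Psi_X+(1-t)\Psi_Y)$, and put
$\Lambda=\int_0^1P_t\,dt$. With $\widehat\mu(z)=\int e^{izx}\mu(dx)$, we have
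\begin{equation}\label{e:interp}
\widehat P_X-\widehat P_Y=(\Psi_X-\Psi_Y)\widehat\Lambda .
\end{equation}

\begin{thm}\label{t:id}
Let $X,Y$ be TSD and $N=5$, or let $X,Y$ be one-sided and $N=2$. There are signed
measures $M_1,\dots,M_{N+1}$, depending on $X$ and $Y$, with
\begin{equation}\label{e:norm}
\|M_j\|\le\sum_{l=0}^{N+1-j}\binom Nl2^l,
\end{equation}
such that, for every smooth $h$ whose derivatives have polynomial growth,
\begin{equation}\label{e:id}
\E h(X)-\E h(Y)=\sum_{j=1}^{N+1}\frac{\Delta_j}{j!}\int_\R h^{(j)}\,d(M_j*\Lambda).
\end{equation}
If all the tempering parameters $\lambda_i,\tilde\lambda_i$ are at least $1/b$, then
each absolute moment of $|M_j|$ is bounded in terms of $b$ and its order.
\end{thm}

\begin{proof}
Put $f=w_X-w_Y$ and $f_k=\int s^kf(s)\,ds=\Delta_{k+1}/(k+1)!$. By Lemma
\ref{l:sign}, there are $s_1,\dots,s_N\in[-b,b]$ for which $Qf$ has constant sign,
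where
\[
Q(s)=\prod_{n=1}^N(s-s_n)=\sum_{l=0}^Nq_ls^{N-l}.
\]
Write $\zeta=iz$ and $R(\zeta)=\prod_n(1-s_n\zeta)=\sum_lq_l\zeta^l$. Then
\[
R(\zeta)-\zeta^NQ(s)=\sum_lq_l\zeta^l\big(1-(\zeta s)^{N-l}\big)
=(1-\zeta s)\sum_{k+l<N}q_l\zeta^{k+l}s^k .
\]
Dividing by $(1-\zeta s)R(\zeta)$ and integrating against $f$, we get
\begin{equation}\label{e:pade}
\int\frac{f(s)}{1-\zeta s}\,ds=\sum_{k+l<N}f_k\zeta^k\frac{q_l\zeta^l}{R(\zeta)}
+\frac{\zeta^N}{R(\zeta)}\int\frac{Q(s)f(s)}{1-\zeta s}\,ds.
\end{equation}
Since $Qf$ has constant sign, the last integral equals
\[
\widehat\Pi(z)\int Qf\,ds=\widehat\Pi(z)\sum_{k=0}^Nq_{N-k}f_k,
\]
where $\Pi$ is a probability mixture of the laws $G_{1,s}$, $|s|\le b$. (Take
$\Pi=I$ if $f=0$ a.e.) Also, $-s\zeta/(1-s\zeta)$ is the transform of $I-G_{1,s}$.
Hence $q_l\zeta^l/R(\zeta)$ is the transform of
\[
B_l=\sum_{J\subset\{1,\dots,N\},\,|J|=l}\ \prod_{n\in J}(I-G_{1,s_n})
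\prod_{n\notin J}G_{1,s_n},
\]
where the products are convolutions. Clearly $\|B_l\|\le\binom Nl2^l$. Set
\[
M_j=\sum_{l=0}^{N-j}B_l+B_{N+1-j}*\Pi .
\]
This formula gives \eqref{e:norm} and the statement on moments. By \eqref{e:mix},
\eqref{e:interp} and \eqref{e:pade},
\begin{equation}\label{e:ft}
\widehat P_X(z)-\widehat P_Y(z)=\sum_{j=1}^{N+1}\frac{\Delta_j}{j!}(iz)^j
\widehat M_j(z)\widehat\Lambda(z).
\end{equation}
Fourier inversion yields \eqref{e:id} for Schwartz functions. All the measures
involved have moments of every order, so the general case follows by a smooth
cut-off.
\end{proof}

\subsection{Smoothing properties}
We now remove derivatives from $h$ by means of gamma factors. Call a one-sided $U$
\emph{rough} if $\kappa(U)<12$ and $\alpha<1/4$, and put
\[
\rho(U)=C_2(U)^{1/2}\min\{1,\kappa(U)/12\}^4 .
\]

\begin{lem}\label{l:factor}
(i) For $U\sim\mathrm{TS}(m,\alpha,\lambda)$ and $0<\eps\le1$,
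\begin{equation}\label{e:dom}
\nu_U(u)\ge\kappa(U)\eps^{-\alpha}u^{-1}e^{-6\lambda u/\eps},\qquad u>0.
\end{equation}
In particular, $G_{\kappa(U),1/(6\lambda)}$ is a factor of $P_U$.

(ii) In Theorem \ref{t:id}, suppose that each of $X,Y$ has a part that is not rough
and has $\rho\ge\rho_0>0$. Then
$\|P_X-P_Y\|\le K\sum_{j=1}^{N+1}|\Delta_j|\rho_0^{-j}$.
\end{lem}

\begin{proof}
(i) Put $y=3\lambda u/\eps$. By \eqref{e:kappa} and $y^\alpha\le e^y$,
\[
u\nu_U(u)=3^\alpha m\lambda^\alpha\eps^{-\alpha}y^{-\alpha}e^{-\eps y/3}
\ge\kappa(U)\eps^{-\alpha}e^{-2y}.
\]

(ii) If $U$ is not rough, take $\eps=\min\{1,\kappa(U)/12\}^4$ in \eqref{e:dom}. The
shape $k=\kappa(U)\eps^{-\alpha}$ is then at least $12$. By \eqref{e:kappa}, the scale
$c=\eps/(6\lambda)$ satisfies $c\sqrt k\ge\rho(U)/6$. The L\'evy density of $P_t$
dominates $\nu_X/2$ or $\nu_Y/2$, so $P_t$ has a factor $G_{k/2,\pm c}$ of this kind.
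Now apply \eqref{e:g2} in \eqref{e:id}.
\end{proof}

\noindent
The next lemma is a case of the moment inequality for fractional powers of
operators, see \cite{Km}. We include a proof because the constant must not depend
on $p$.

\begin{lem}\label{l:moment}
For every finite signed measure $\mu$, $c>0$ and $0\le p\le3$,
\[
\|G_{p,c}*\mu\|\le K\|G_{3,c}*\mu\|^{p/3}\|\mu\|^{1-p/3}.
\]
\end{lem}

\begin{proof}
Let $0<\eps\le1$ and $S=I-(1-\eps)G_{1,\eps c}$, so that
$\widehat S(z)=\eps(1-icz)/(1-i\eps cz)$. For $0\le q\le3$, the binomial series defines
a measure $S^q$ with transform $\widehat S^{\,q}$ and norm at most
$\sum_n|\binom qn|\le8$. Put $T=G_{p,\eps c}*S^{3-p}$. Comparing transforms,
\[
G_{p,c}*S^3=\eps^pT,\qquad G_{p,c}*G_{3,\eps c}=\eps^{p-3}\,T*G_{3,c}.
\]
Expanding $I=(S+(1-\eps)G_{1,\eps c})^{*5}$ gives $I=S^3*A+G_{3,\eps c}*A'$ with
$\|A\|+\|A'\|\le3^5$. Therefore
\[
\|G_{p,c}*\mu\|\le K\big(\eps^p\|\mu\|+\eps^{p-3}\|G_{3,c}*\mu\|\big).
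\]
For $\mu\ne0$, choose $\eps^3=\|G_{3,c}*\mu\|/\|\mu\|\in(0,1]$.
\end{proof}

\subsection{Comparison of the parts}
For one-sided laws, three cumulants control total variation. Only the polynomial
growth of the constant will matter below.

\begin{pro}\label{p:one}
For all one-sided $U$ and $V$,
\[
\|P_U-P_V\|\le K(1+\gamma(U))^{12}\max_{j\le3}\frac{|C_j(U)-C_j(V)|}{C_2(U)^{j/2}}.
\]
\end{pro}

\begin{proof}
Both sides are invariant under a common scaling. Let $L=1+\gamma(U)$ and let $\eta$
be the maximum on the right. We may assume $\eta\le\eta_0L^{-12}$ for a small absolute
$\eta_0$. Then the two variances are within a factor $2$. By \eqref{e:cum}, every
one-sided law has $C_4C_2/C_3^2\in[3/2,2]$, and hence $\gamma(V)\le KL$. If neither rv
is rough, Lemma \ref{l:factor}(ii) applies with $\rho_0=C_2(U)^{1/2}/(KL^4)$ and gives
the claim.

In the remaining case we use only the bounds $\gamma(U),\gamma(V)\le KL$ and
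\[
|C_j(U)-C_j(V)|\le K\eta\min\{C_2(U),C_2(V)\}^{j/2},\qquad j\le3.
\]
These are symmetric, so assume that $U$ is rough, and rescale to $\lambda=1$. By
\eqref{e:kappa}, $1/(KL)\le m\le K$. Thus $|C_j(V)/C_j(U)-1|\le KL\eta$ for $j\le3$. The
inversion formulas
\[
\frac1\lambda=\frac{C_3}{C_2}-\frac{C_2}{C_1},\qquad
1-\alpha=\frac{\lambda C_2}{C_1},\qquad
m=\frac{C_1\lambda^{1-\alpha}}{\Gamma(1-\alpha)}
\]
now give $|\tilde\lambda-1|+|\tilde\alpha-\alpha|+|\log(\tilde m/m)|\le KL\eta$.

Put $a=\min\{\alpha,\tilde\alpha\}$ and $\ell=\min\{1/4,\kappa(U),\kappa(V)\}\ge1/(KL)$.
For small $\eta_0$ we have $\tilde\lambda\in[1/2,2]$ and $|\tilde\alpha-\alpha|\le\ell/2$.
By the mean value theorem in the parameters,
\begin{equation}\label{e:nudiff}
|\nu_U(u)-\nu_V(u)|\le KL\eta\,u^{-1}\max\{1,u^{-a-\ell/2}\}(1+|\log u|+u)e^{-u/2}.
\end{equation}
Let $k=a+\ell\le1/2$ and $\eps=(\ell/k)^{1/a}$, with $\eps=1$ if $a=0$. Then
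$\ell\eps^{-a}=k$. Also $\eps^{-k}\le e/\ell$, since for $a>0$ it equals
$(k/\ell)(1+a/\ell)^{\ell/a}$. By \eqref{e:dom}, both $\nu_U$ and $\nu_V$ dominate the
L\'evy density of $G_{k,\eps/12}$. This law is thus a factor of every $P_t$, and
\eqref{e:g1} gives
\begin{equation}\label{e:shift}
\|\Lambda*(I_u-I)\|\le K\ell^{-1}u^{a+\ell}.
\end{equation}
By \eqref{e:interp},
$P_U-P_V=\int_0^\infty\Lambda*(I_u-I)\,(\nu_U-\nu_V)(u)\,du$. Using \eqref{e:nudiff} and
\eqref{e:shift}, we conclude that
\[
\|P_U-P_V\|\le\frac{KL\eta}{\ell}\Big(1+\int_0^1u^{\ell/2-1}(1+|\log u|)\,du\Big)
\le\frac{KL\eta}{\ell^3}\le KL^4\eta.\qedhere
\]
\end{proof}

\noindent
The following lemma passes from two TSD to their parts. It restricts the parameters
of only one of the four parts.

\begin{lem}\label{l:sep}
Let $\Theta\subset(0,\infty)\times[0,1)\times(0,\infty)$ be compact. There are
$\delta_0,K>0$, depending only on $\Theta$, with the following property. If $X,Y$ are
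TSD, $(m_1,\alpha_1,\lambda_1)\in\Theta$ and $\Delta\le\delta_0$, then the parameters of
$X_1$ and $Y_1$ differ by at most $K\Delta$, and
\[
|C_j(X_i)-C_j(Y_i)|\le K\Delta,\qquad i=1,2,\quad j\le6.
\]
\end{lem}

\begin{proof}
By Lemma \ref{l:sign}, $Q(u)\,u(\nu_X-\nu_Y)(u)\ge0$ for some polynomial $Q$ of degree
at most $5$ whose coefficients have absolute sum $1$. By \eqref{e:cum},
\begin{equation}\label{e:weighted}
\int_\R|uQ(u)|\,|\nu_X(u)-\nu_Y(u)|\,du\le\Delta .
\end{equation}
Let $\tau=|\log(\tilde m_1/m_1)|+|\tilde\alpha_1-\alpha_1|+|\tilde\lambda_1-\lambda_1|$.
On $(0,\infty)$ we have $\nu_Y=\nu_Xe^{\tau g}$, where $g=a_0+a_1\log u+a_2u$ and
$\sum|a_n|=1$. On $[1,2]$, $\nu_X$ is bounded below in terms of $\Theta$. Moreover,
$|e^{\tau g}-1|\ge\frac12\min\{1,\tau\}\min\{1,|g|\}$. Hence
\[
\min\{1,\tau\}\int_1^2|Q(u)|\min\{1,|g(u)|\}\,du\le K\Delta .
\]
The integral is a positive continuous function of the coefficients of $Q$ and $g$,
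which range over a compact set. So $\tau\le K\Delta$ if $\delta_0$ is small. The
cumulants are smooth functions of the parameters, which proves the case $i=1$. The
case $i=2$ follows from \eqref{e:cum} by subtraction.
\end{proof}

\section{Cumulant bounds for tempered stable approximation}\label{s:bounds}

\noindent
We begin with bounds that hold for all values of the parameters.

\begin{thm}\label{t:six}
For any two TSD $X$ and $Y$,
\begin{align*}
d_{\cH_6}(X,Y)&\le243|\Delta_1|+\tfrac{211}2|\Delta_2|+\tfrac{131}6|\Delta_3|
+\tfrac{17}8|\Delta_4|+\tfrac{11}{120}|\Delta_5|+\tfrac1{720}|\Delta_6|,\\
W_1(X,Y)&\le400\max_{j\le6}|\Delta_j|^{1/j}.
\end{align*}
In particular, two TSD with the same first six cumulants have the same law.
\end{thm}

\begin{proof}
For $N=5$, the bounds \eqref{e:norm} are $243,211,131,51,11,1$. So \eqref{e:id} gives
the first inequality and the last assertion. For the second, let
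$\eps=\max_j|\Delta_j|^{1/j}>0$. Let $h$ be $1$-Lipschitz, and let $h_\eps$ be its
convolution with $\mathcal N(0,\eps^2)$. Then $\|h-h_\eps\|\le\eps$ and
$\|h_\eps^{(j)}\|\le\sqrt{(j-1)!}\,\eps^{1-j}$. Applying \eqref{e:id} to $h_\eps$, we get
\[
|\E h(X)-\E h(Y)|\le\eps\Big(2+\sum_{j=1}^6\frac{\|M_j\|\sqrt{(j-1)!}}{j!}\Big)
\le400\,\eps.\qedhere
\]
\end{proof}

\noindent
The sixth cumulant is needed at every target, including those with $\alpha_i=0$.

\begin{pro}\label{p:five}
For every TSD $X$ and all small $\eps>0$, there is a TSD $Y$ with $C_j(Y)=C_j(X)$ for
$j\le5$ and $C_6(Y)=C_6(X)+\eps$.
\end{pro}

\begin{proof}
Allow, for the moment, all $\alpha_i<1$, so that the parameter set is open in $\R^6$.
Formula \eqref{e:cum} and the part of Lemma \ref{l:sign} on L\'evy densities remain
valid, and hence so does \eqref{e:weighted}. The continuous map from the parameters to
$(C_1,\dots,C_6)$ is therefore injective. By invariance of domain, its image is open.
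This gives a density $\nu_Y$ with the required cumulants. It remains to show that
$\tilde\alpha_i\ge0$.

The non-zero function $f(u)=u(\nu_Y-\nu_X)(u)$ is orthogonal to all polynomials of
degree at most $4$, so it cannot have four or fewer sign changes. Its sign therefore
alternates on six intervals, three in each half-line. The corresponding monic $Q$ has
degree $5$ and $\int Qf=\eps>0$, so $f\ge0$ on the rightmost interval. It follows that
$\nu_Y-\nu_X$ has the sign pattern $+,-,+$ on each half-line. Thus $\log(\nu_Y/\nu_X)$ is
concave on neither half-line. Its second derivative is
$(\tilde\alpha_i-\alpha_i)/u^2$, and so $\tilde\alpha_i>\alpha_i\ge0$.
\end{proof}

\begin{rem}\label{r:false}
The bound for $d_{\cH_3}$ in \cite[Theorem 4.5]{BUV} vanishes when
$\Delta_1=\Delta_2=\Delta_3=0$, so it contradicts Proposition \ref{p:five}. Explicitly,
$\mathrm{VGD}(1,\sqrt2,\sqrt2)$ and $\mathrm{VGD}(2,2,2)$ both have
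$(C_1,C_2,C_3)=(0,1,0)$, while their fourth cumulants are $3$ and $3/2$. The gap occurs
in \cite[(4.13)]{BUV}, where the distance between two auxiliary rvs is replaced by the
difference of their absolute first moments.
\end{rem}

\noindent
Next, we prove a reverse inequality. It assumes a lower bound on the tempering, since
rare large jumps affect the cumulants much more than the law.

\begin{pro}\label{p:rev}
Let $b>0$ and $r\ge0$. Let $X,Y$ be TSD with $C_2(X)=1$, $\Delta\le1$ and
$\lambda_i,\tilde\lambda_i\ge1/b$ for $i=1,2$. Then
\[
\Delta\le K\min\{d_K(X,Y),d_{\cH_r}(X,Y)\},
\]
where $K$ depends only on $b$ and $r$.
\end{pro}

\begin{proof}
Translate $X$, $Y$ and $\Lambda$ by $-\E X$. This preserves \eqref{e:id}, the distances
and the $\Delta_j$. By \eqref{e:cum}, $|C_j|\le(j-1)!\,b^{j-2}C_2$ for $j\ge2$. So the
eighth moments of $X$, $Y$ and $|M_j|*\Lambda$ are at most $K$. Since cumulants are
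polynomials in the moments, $\Delta\le K\max_{n\le6}|\E X^n-\E Y^n|$.

Fix a smooth compactly supported $\chi$ that equals $1$ on $[-1,1]$. For $A\ge1$ and
$n\le6$, write $x^n=x^n\chi(x/A)+h(x)$. Then $|h^{(j)}(x)|\le Kx^8/A^2$ for $j\le6$, and
\eqref{e:id} gives $|\E h(X)-\E h(Y)|\le K\Delta/A^2$. The function $x^n\chi(x/A)$ has
bounded variation and bounded derivatives. Hence, for either distance $d$,
\[
\Delta\le K\Delta/A^2+K_A\,d(X,Y),
\]
where only $K_A$ depends on $A$. Choose $A$ with $K/A^2\le1/2$.
\end{proof}

\noindent
Our main result gives the exact uniform rate under a bound on the kurtosis.

\begin{thm}\label{t:main}
Let $\gamma>0$, $r\in\{0,1,2,3\}$ and
\[
\theta=\min\Big\{1,\ \frac r3+\frac2\gamma\Big\}.
\]
There is a constant $K$, depending only on $\gamma$, such that the following hold.
\begin{enumerate}
\item[(i)] For all TSD $X,Y$ with $C_2(X)=1$ and $C_4(X)\le\gamma$,
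\[
d_{\cH_r}(X,Y)\le K\Delta^\theta .
\]
\item[(ii)] For each $\delta\in(0,1]$, some such pair has $\Delta\le\delta$ and
$d_{\cH_r}(X,Y)\ge\delta^\theta/K$. If $r=0$, it also has $d_K(X,Y)\ge\delta^\theta/K$.
\end{enumerate}
\end{thm}

\begin{proof}
All constants in this proof may depend on $\gamma$.

(i) By Theorem \ref{t:six} and $d_{\cH_r}\le2$, we may assume $0<\Delta\le\delta_0$ for a
small $\delta_0\le1/2$. Both rvs then have variance in $[1/2,3/2]$ and excess kurtosis at
most
\[
\bar\gamma=(\gamma+\Delta)/(1-\Delta)^2\le\gamma+K\Delta .
\]
Let $\bar\theta=\min\{1,r/3+2/\bar\gamma\}\ge\theta-K\Delta$. Since $\Delta^{-\Delta}$ is
bounded, it suffices to prove $d_{\cH_r}(X,Y)\le K\Delta^{\bar\theta}$. From now on we use
only these symmetric hypotheses.

\smallskip\noindent
\emph{Step 1: reduction to a rough part.} For each of $X,Y$, call a part of largest
variance its main part. A main part has variance in $[1/4,3/2]$ and
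$\kappa\ge3/(2\bar\gamma)$, so it has $\rho\ge1/K$. If neither main part is rough, Lemma
\ref{l:factor}(ii) gives $\|P_X-P_Y\|\le K\Delta$, and we are done. Otherwise, after
interchanging $X,Y$ and changing both signs if necessary, $X_1$ is the main part of $X$
and is rough.

\smallskip\noindent
\emph{Step 2: separation of the parts.} By \eqref{e:cum} and \eqref{e:kappa}, the
parameters of $X_1$ lie in a compact set depending only on $\gamma$. Lemma \ref{l:sep}
gives $|C_j(X_i)-C_j(Y_i)|\le K\Delta$. Put
\[
\mu=P_{-X_2}-P_{-Y_2},\qquad v=\frac{C_2(X_2)}{C_2(X)}\in(0,\tfrac12],\qquad
c=\frac1{6\lambda_1}\in[1/K,K].
\]
Then
\begin{equation}\label{e:split}
P_X-P_Y=P_{X_1}*\mu+(P_{X_1}-P_{Y_1})*P_{-Y_2}.
\end{equation}
By Proposition \ref{p:one}, the last term has norm at most $K\Delta$. Since
$\gamma(X_2)\le\bar\gamma/v^2$, the same proposition gives the first of the two bounds
\begin{equation}\label{e:two}
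\|\mu\|\le Kv^{-26}\Delta,\qquad \|G_{3,c}*\mu\|\le K\Delta .
\end{equation}
The second follows from \eqref{e:ft}, applied to $X_2,Y_2$ with $N=2$, because
$iz/(1-icz)$ is the transform of $(G_{1,c}-I)/c$.

\smallskip\noindent
\emph{Step 3: interpolation.} We have $\kappa(X_1)\ge6(1-v)^2/\bar\gamma$. Hence
\[
p:=3\bar\theta(1-v)^2\le\min\{3,\ r+\kappa(X_1)\}.
\]
By Lemma \ref{l:factor}(i), $G_{p,c}$ is a factor of $G_{r,c}*P_{X_1}$. For smooth
$h\in\cH_r$, integration by parts and Lemma \ref{l:moment} give
\begin{align*}
\Big|\int h\,d(P_{X_1}*\mu)\Big|
&=\Big|\int\Big(1-c\frac d{dx}\Big)^rh\ d(G_{r,c}*P_{X_1}*\mu)\Big|\\
&\le(1+c)^r\|G_{p,c}*\mu\|\le K\Delta^{p/3}\|\mu\|^{1-p/3}.
\end{align*}
Let $\beta=\bar\theta-p/3\in[0,2v]$. By $\|\mu\|\le2$ and \eqref{e:two},
\[
\|\mu\|^{1-p/3}=\|\mu\|^{1-\bar\theta}\|\mu\|^\beta\le Kv^{-52v}\Delta^\beta\le K\Delta^\beta,
\]
since $v^{-v}$ is bounded. So the first term of \eqref{e:split} contributes at most
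$K\Delta^{\bar\theta}$. This proves (i).

\smallskip
(ii) Let $k=6/\gamma$, and take independent rvs
\[
Z\sim\mathrm{TS}(k,0,1),\qquad U\sim\mathrm{TS}(1,0,1),\qquad
V\sim\mathrm{TS}\big((2\pi)^{-1/2},\tfrac12,\tfrac12\big).
\]
The first three cumulants of $U$ and $V$ are $(1,1,2)$ and $(1,1,3)$. For small $\eps>0$,
put
\[
X=Z-\eps U,\qquad Y=Z-\eps V.
\]
These are TSD with $\Delta=\eps^3$ and $\gamma(X)=6(k+\eps^4)/(k+\eps^2)^2\le\gamma$.
Dividing both by $(k+\eps^2)^{1/2}$ makes the variance $1$, and changes $\Delta$ and the
distances by bounded factors only. The tempering parameters are bounded below, so
Proposition \ref{p:rev} gives
\begin{equation}\label{e:low1}
\min\{d_K(X,Y),d_{\cH_r}(X,Y)\}\ge\eps^3/K.
\end{equation}

Let $F_U(y)=\E[(y+U)^{k-1}\mathbf 1_{\{y+U>0\}}]/\Gamma(k)$, and define $F_V$ in the same
way. For smooth compactly supported $g$, dominated convergence gives, as $\eps\to0$,
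\[
\eps^{-k}\E g(X/\eps)=\frac1{\Gamma(k)}\E\int_0^\infty g(x-U)x^{k-1}e^{-\eps x}\,dx
\longrightarrow\int_\R gF_U\,dy,
\]
and similarly for $Y$. For $0<s<1/2$ we have $\int e^{-sy}F_U(y)\,dy=s^{-k}\E e^{sU}$, and
likewise for $V$. Since $P_U\ne P_V$, the functions $F_U$ and $F_V$ are not a.e.\ equal.
We can therefore fix such a $g$, belonging to $\cH_3$, for which
\[
|\E g(X/\eps)-\E g(Y/\eps)|\ge\eps^k/K\quad\text{for all small }\eps .
\]
The function $\eps^rg(\cdot/\eps)$ belongs to $\cH_r$, and the total variation of
$g(\cdot/\eps)$ does not depend on $\eps$. Hence
\begin{equation}\label{e:low2}
d_{\cH_r}(X,Y)\ge\eps^{r+k}/K,\qquad d_K(X,Y)\ge\eps^k/K.
\end{equation}
Since $3\theta=\min\{3,r+k\}$, part (ii) follows from \eqref{e:low1} and \eqref{e:low2} on
taking $\eps$ to be a small constant multiple of $\delta^{1/3}$.
\end{proof}

\begin{rem}
(i) A uniform linear bound holds exactly when $\gamma\le2$ for $d_{TV}$ and $d_K$, when
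$\gamma\le3$ for $d_{\cH_1}$, and when $\gamma\le6$ for $d_{\cH_2}$. The distance
$d_{\cH_3}$ used in \cite{BUV} is the first in this scale for which it holds for every
$\gamma$.

(ii) The pairs in the proof of (ii) have $\Delta_j=O(\eps^3)$ for every fixed $j$. So no
finite number of further cumulants would improve the exponent.
\end{rem}

\noindent
An exponent below $1$ arises only when the target is allowed to vary.

\begin{cor}\label{c:fixed}
For every TSD $X$ there are $\delta_0,K>0$, depending on $X$, such that every TSD $Y$ with
$\Delta\le\delta_0$ satisfies
\[
\Delta/K\le d_K(X,Y)\le d_{TV}(X,Y)\le K\Delta .
\]
\end{cor}

\begin{proof}
Apply Lemma \ref{l:sep} to $(X,Y)$ and to $(-X,-Y)$. Proposition \ref{p:one} then gives
$\|P_{X_i}-P_{Y_i}\|\le K\Delta$ for $i=1,2$, and the upper bound follows. For small
$\delta_0$ we also have $\tilde\lambda_i\ge\lambda_i/2$. After rescaling, Proposition
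\ref{p:rev} gives the lower bound.
\end{proof}

\noindent
We close by revisiting the two approximations in \cite[Examples 4.7 and 4.8]{BUV}.

\begin{exmp}[A normal target]
Let $Y$ be a TSD with mean $0$ and variance $1$, and let $Z\sim\mathcal N(0,1)$. Then
\[
d_{TV}(Y,Z)\le K\big(|C_3(Y)|+C_4(Y)\big)
\]
with an absolute $K$, a bound of the same form as that of \cite{NP}. Indeed,
$s^3w_Y(s)\ge0$, so \eqref{e:mix} gives
\[
\Psi_Y(z)+\frac{z^2}2=\frac{C_3(Y)}6(iz)^3+\frac{C_4(Y)}{24}(iz)^4\widehat\Pi(z)
\]
for a probability measure $\Pi$. We may assume $C_4(Y)\le1/8$, and then the main part of
$Y$ has $\kappa\ge12$. Each law $P_t$ between $Y$ and $Z$ thus has as a factor either
$\mathcal N(0,1/2)$ or some $G_{k,c}$ with $k\ge6$ and $|c|\sqrt k\ge1/K$. The bound follows
from \eqref{e:interp}, as in Lemma \ref{l:factor}(ii). The laws in Remark \ref{r:false}
show that $C_4(Y)$ cannot be omitted.
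\end{exmp}

\begin{exmp}[A variance-gamma target]
Let $X\sim\mathrm{VGD}(m,\lambda_1,\lambda_2)$. Then
\[
\gamma(X)=\frac{6(\lambda_1^{-4}+\lambda_2^{-4})}{m(\lambda_1^{-2}+\lambda_2^{-2})^2}\le\frac6m .
\]
If $m\ge3$, Theorem \ref{t:main} and scaling give, for every TSD $Y$,
\[
d_{TV}(X,Y)\le K\max_{j\le6}
\frac{\big|C_j(Y)-(j-1)!\,m\big(\lambda_1^{-j}+(-\lambda_2)^{-j}\big)\big|}{C_2(X)^{j/2}},
\]
with an absolute $K$. For any fixed $m,\lambda_1,\lambda_2>0$, Corollary \ref{c:fixed} shows
that this maximum is the exact order of $d_K$ and $d_{TV}$ as it tends to zero. By
Proposition \ref{p:five}, the term $j=6$ cannot be dropped.
\end{exmp}

\end{document}
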